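# On the approximation of separable non-convex programs with a MILP solver of fixed integrality tolerance

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative piecewise linear methods approximate separable non-convex programs to any tolerance when their mixed-integer linear programs (MILPs) are solved exactly. Solvers, however, accept any value within some distance τ of an integer. We determine how far such methods can then go.

The objective is a linear term plus $\sum_{i=1}^n f(x_i)$, with $f$ continuous, and the target is an absolute gap of $\epsilon n$. We allow every deterministic method that learns about the feasible set only by submitting MILPs, of any size, whose added integer variables have range at most $R$. The solver may return any answer consistent with a tolerance $\tau<1/3$ on these variables, and is otherwise exact.

We give a formula for a sharp threshold, which is positive exactly when $f$ is non-convex. For $\epsilon$ above it, a number of calls independent of $n$ suffices. For $\epsilon$ below it, exponentially many are necessary. When $f$ is strictly concave and differentiable in the interior, this holds even on polytopes. For concave $f$, a single call already comes within a factor of two of the threshold, and for a concave quadratic, iterating does not lower the threshold at all. For $f\in C^2$ with $f''<0$, we also find the base of the exponential, with its exact constant as $\epsilon\to0$.

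## 1 Introduction

We study the separable program

$$z^*=\min\{F(x)+t:\ (x,t)\in X\},\qquad F(x)=\sum_{i=1}^n f(x_i), \tag{1}$$

where $f:[0,1]\to\mathbb R$ is continuous and $X\subseteq[0,1]^n\times\mathbb R$ is a nonempty finite union of polytopes. One may view $X$ as the projection of a bounded mixed-integer linear domain, with $t$ collecting the linear costs.

Contardo and Ngueveu (2025) solve such problems through a sequence of locally refined MILP relaxations. With their other parameters fixed, their bound on the number of MILPs is $O(n\log(1/\epsilon))$. Their experiments suggest that much finer tolerances could be cheap, but numerical failures in the subroutines prevented them from going further. This raises a question: can a better refinement rule, or a better formulation, extract arbitrary accuracy from a solver whose own tolerances are fixed?

We answer this question for the integrality tolerance $\tau\in(0,1/3)$, in the black-box model of Section 3. Let $R$ bound the range of the integer variables that a method adds, so that $R=1$ for binary formulations, and put $\theta=\tau/R$. Define

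$$\Gamma=\sup_{k,\,a,\,W}\ \frac1k\sum_{j=1}^k\Big[f\big((1-\theta)a_j+\theta(Wa)_j\big)-f(a_j)\Big], \tag{2}$$

where $k\ge1$, $a\in[0,1]^k$, and $W$ is a doubly stochastic $k\times k$ matrix. Let $T(n,\epsilon)$ be the worst-case number of calls that the best deterministic method needs to bracket $z^*$ within $\epsilon n$. We obtain three main results.

- **A sharp threshold (Proposition 3).** If $\epsilon>\Gamma$, then $T(n,\epsilon)$ is bounded independently of $n$. If $\epsilon<\Gamma$, then $T(n,\epsilon)\ge 2^{\Omega(n)}$.
- **The growth below it (Proposition 4).** If $f\in C^2[0,1]$ and $f''<0$, then as $n\to\infty$ and afterwards $\epsilon\to0$,
$$T(n,\epsilon)^{1/n}\sim B(\epsilon):=\sqrt{\frac{\theta(1-\theta)}{\pi e\,\epsilon}}\int_0^1\sqrt{|f''(u)|}\,du. \tag{3}$$
- **The value of iterating (Proposition 5).** For concave $f$, the threshold for a single call is at most $2\Gamma$, and the constant 2 is best possible. For $f(u)=u(1-u)$ both thresholds equal $\theta(1-\theta)$.

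In particular, for non-convex $f$ and fixed $\tau$ and $R$, no method in this model has an iteration bound polynomial in $n$ for every $\epsilon$.

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 proves the bounds, and Section 5 applies them to specific cost functions. Section 6 states their limitations, and Section 7 closes with two open questions.

## 2 Related works

Geißler et al. (2012) build MILP relaxations of nonlinear programs from piecewise linear functions, and Burlacu et al. (2020) refine them adaptively. Contardo and Ngueveu (2025) drive the refinement by the error in the objective. These analyses treat integrality as exact, so our results do not contradict them. Formulations with binary variables are compared by Vielma et al. (2010), and formulations with general integers are developed by Huchette and Vielma (2023).

Known lower bounds in this area mostly concern the size of one relaxation. Duguet et al. (2026) bound the number of linear pieces. Lubin et al. (2022) bound the number of integer variables by taking midpoints of feasible points. Our Lemma 1 is an unbalanced counterpart of their argument, and it applies whatever the number of variables.

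That almost-integral values can spoil a particular model is well known, the standard example being trickle flow in big-M constraints (Gurobi Optimization, 2024). Coey et al. (2020) and Tamm and Kronqvist (2026) study inexact subproblems in convex outer approximation. For linear programs, Gleixner and Steffy (2020) obtain exact solutions from polynomially many calls to a limited-precision oracle, by shifting and rescaling the data. Graven and Nannicini (2026) identify the growth of solution sizes as an obstacle to this kind of refinement. We know of no earlier lower bound on the number of MILP calls caused by an integrality tolerance.

Several of our tools are classical. Hiding one good solution from an oracle is a standard device of information complexity (Nemirovski and Yudin, 1983; see Basu et al., 2023, for the mixed-integer convex case). Our use of concentration follows the blowing-up method of Ahlswede et al. (1976). Flow formulations of dynamic programs are also standard (Martin et al., 1990), and we claim no novelty for tying an integer variable to its multiples. The contribution lies in the reduction to a covering problem, the threshold (2), and the rate (3).

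## 3 Integrality tolerances in a nutshell

Fix $0<\tau<1/3$ and an integer $R\ge1$, and let $\theta=\tau/R$. We write $\|f\|=\max|f|$.

A *call* consists of a linear objective and a polyhedron $Q$ in variables $(x,t,w,y)$. The added variables $(w,y)$ are bounded on $Q$, and each component of $y$ stays in an interval of length at most $R$. A point of $Q$ is

- *exact* if $y$ is integral;
- *acceptable* if every component of $y$ is within $\tau$ of an integer;
- *over $X$* if $(x,t)\in X$.

A *legal answer* is an acceptable point over $X$ whose objective value is at most that of every exact point over $X$. The answer "infeasible" is also legal when there is no exact point over $X$.

A *method* is deterministic, knows $f,n,\tau,R,\epsilon$, and learns about $X$ only through adaptively chosen calls. For every $X$ and all legal answers, it must output an interval of length at most $\epsilon n$ that contains $z^*$. The least worst-case number of calls is $T(n,\epsilon)$. We write $T_P(n,\epsilon)\le T(n,\epsilon)$ for the same quantity when $X$ is restricted to be a polytope.

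Calls need not be relaxations and need not be separable. The model therefore includes piecewise linear refinement, spatial branching, optimization-based bound tightening, and re-solving after rounding and fixing $y$.

A *$\theta$-mixture* of a set $V$ is a finite convex combination $\sum_{l\ge0}\omega_lv_l$ of points of $V$, repetitions allowed, with $\omega_0=1-\theta$. The next two lemmas show that the solver can always return a $\theta$-mixture of exact points, and that a suitable formulation lets it return nothing else.

**Lemma 1.** *In any call, every $\theta$-mixture of exact points is acceptable.*

*Proof.* The mixture lies in $Q$ by convexity. Each component of its $y$-part differs from that of $v_0$ by at most $\theta R=\tau$. □

**Lemma 2.** *Consider an acyclic digraph with one source, one sink and out-degrees at most two. One can add $O(\log 2R)$ integer variables of range at most $R$ per arc to its unit flow polytope so that every path is exact and every acceptable flow is a $\theta$-mixture of paths.*

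*Proof.* From the binary expansion of $R$, choose integers $1=r_0<\dots<r_s=R$, with $s\le2\log_2R$, such that each one after the first is a sum of two earlier ones, possibly equal. For each arc $e$ with flow $\varphi_e$, add the integer variables $y_{el}=r_l\varphi_e$. Paths are then exact.

Take an acceptable flow, and let $\delta\le\tau$ be the distance from $\varphi_e$ to $\{0,1\}$. Each $r_l\delta$ is within $\tau$ of an integer. If $r_j\delta\le\tau$ for all $j<l$, then $r_l\delta\le2\tau<1-\tau$, and hence $r_l\delta\le\tau$. By induction, $\delta\le\theta$.

A node that carries at least $1-\theta>2\theta$ has an outgoing arc with flow above $\theta$, and so with flow at least $1-\theta$. Starting from the source, we obtain a path of such arcs. Subtracting $1-\theta$ times this path leaves a nonnegative flow of value $\theta$, which decomposes into paths. □

## 4 The proposed bounds

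### 4.1 High-level description

The *gap* of a convex combination of points of $[0,1]^n$ is

$$F\Big(\sum_l\omega_lv_l\Big)-\sum_l\omega_lF(v_l).$$

The *defect* of a set $V$ is the supremum of the gaps of its $\theta$-mixtures. For two points in dimension one we write

$$J(u,v)=f((1-\theta)u+\theta v)-(1-\theta)f(u)-\theta f(v).$$

For a closed interval $I\subseteq[0,1]$, let $C_I(n,\epsilon)$ be the least number of sets of defect at most $\epsilon n$ that cover $I^n$. We drop the subscript when $I=[0,1]$.

Sections 4.2 and 4.3 show that

$$C(n,\epsilon'')\le T(n,\epsilon)\le C(n,\epsilon')\qquad\text{whenever }0<\epsilon'<\epsilon<\epsilon''.$$

Sections 4.4 and 4.5 then analyze the covering problem.

### 4.2 From covers to methods

**Proposition 1.** *Let $0<\epsilon'<\epsilon$ and $\eta=(\epsilon-\epsilon')/2$. Choose $N$ so that $|f(u)-f(v)|\le\eta$ whenever $|u-v|\le1/N$. If the grid $\{0,1/N,\dots,1\}^n$ is a union of $m$ sets of defect at most $\epsilon'n$, then $T(n,\epsilon)\le m$. The method also finds a feasible solution of cost at most $z^*+\epsilon n$.*

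*Proof.* For each nonempty set $V$ of the cover, take an acyclic digraph whose source-to-sink paths represent the points of $V$. Some arcs assign a value to a coordinate, and each path assigns each coordinate once. A prefix tree with its leaves merged will do. Replace nodes of large out-degree by binary trees and apply Lemma 2.

Let $\xi_i$ be the flow-weighted sum of the values assigned to coordinate $i$. Let $\hat F$ be the flow-weighted sum of the images under $f$ of all assigned values. The call minimizes $\hat F+t$ subject to $|x_i-\xi_i|\le1/N$ for all $i$. At an acceptable point the flow is a $\theta$-mixture of paths, so $F(\xi)-\hat F\le\epsilon'n$.

Let $v$ be the smallest value returned by the $m$ calls, attained at $(x,t)\in X$. Rounding an optimal solution of (1) to the grid gives an exact point in one of the calls, so $v\le z^*+\eta n$. Therefore

$$v-\eta n\le z^*\le F(x)+t\le F(\xi)+t+\eta n\le v+(\epsilon'+\eta)n.$$

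The two ends differ by $\epsilon n$. □

### 4.3 From methods to covers

**Proposition 2.** *Let $0<\epsilon<\epsilon'$.*

*(i) For every continuous $f$, we have $T(n,\epsilon)\ge C(n,\epsilon')$.*

*(ii) If $f$ is strictly concave and $C^1$ on $I$, then $T_P(n,\epsilon)\ge C_I(n,\epsilon')/K$, where $K$ does not depend on $n$.*

*Proof.* In case (i) take $I=[0,1]$. Put $\eta=(\epsilon'-\epsilon)/3$ and $D=(\epsilon+2\eta)n$. Choose a continuous piecewise linear $g$ with $f\le g\le f+\zeta$ on $I$, where $0<\zeta\le\eta$. Let $G(x)=\sum_ig(x_i)$ and $\Psi(x,t)=G(x)+t$, and define

$$X_0=\{(x,t):\ x\in I^n,\ t\le n\|f\|,\ \Psi(x,t)\ge0\}.$$

For $p\in I^n$, let $\hat p=(p,-F(p)-D)$. Set $X_p=X_0\cup\{\hat p\}$ in case (i), and $X_p=\operatorname{conv}(X_0\cup\{\hat p\})$ in case (ii). A convex combination of points from these sets lies outside $X_0$ exactly when $\Psi<0$ there.

The optimal value is at least $-\eta n$ on $X_0$ and at most $-D$ on $X_p$. These values differ by more than $\epsilon n$.

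Run the method on $X_0$. Answer each call with a best acceptable point over $X_0$, or with "infeasible" if there is none. Say that a call *exposes* $p$ if this answer is not legal for $X_p$. Every $p$ is exposed by some call, since otherwise the same run would be legal for $X_p$ and its output would contain both optimal values.

Fix one call and let $E$ be the set of points it exposes. Each $p\in E$ has a *witness*: an exact point over $X_p$ that is strictly better than every acceptable point over $X_0$. Let $(x^p,t^p)$ be its projection. A $\theta$-mixture of witnesses is also strictly better than all those points, and it is acceptable by Lemma 1. Hence

$$\text{no }\theta\text{-mixture of the points }(x^p,t^p),\ p\in E,\text{ lies in }X_0. \tag{4}$$

In particular, none of these points itself lies in $X_0$.

*Case (i).* Here $(x^p,t^p)=\hat p$. By (4), every $\theta$-mixture of $E$ satisfies

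$$G\Big(\sum_l\omega_lp_l\Big)-\sum_l\omega_lF(p_l)-D<0.$$

Since $F\le G$, the defect of $E$ is at most $D\le\epsilon'n$. The exposed sets of the run cover the cube, which proves (i).

*Case (ii).* It suffices to split $E$ into at most $K$ sets of defect at most $D+\eta n=\epsilon'n$. We first fix constants, none of which depends on $n$.

Let $\ell_u$ be the tangent of $f$ at $u$, and measure affine functions by their maximum norm on $I$. The map $u\mapsto\ell_u$ is continuous, and $J$ is continuous and positive off the diagonal of $I^2$. By compactness there is a $\Lambda$ such that

$$\|\ell_u-\ell_v\|\le\eta/2+\Lambda J(u,v)\qquad(u,v\in I). \tag{5}$$

Choose $\zeta>0$ and $s_0\in(0,1)$ with $(2+\Lambda)\zeta+\Lambda s_0(\epsilon+2\eta)\le\eta/2$. Take a grid on $I$ so fine that $\|\ell_u-\ell_v\|\le\zeta$ for $u,v$ in the same cell. Let $g$ be the minimum of the tangents at the grid points. Then $f\le g\le f+\zeta$, the function $\Psi$ is concave, and $X_0$ and $X_p$ are polytopes. Finally, choose $\kappa>0$ so that $|f(u)-f(v)|+\kappa\|f\|\le\eta$ whenever $|u-v|\le\kappa$.

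Write $(x^p,t^p)=s_p\hat p+(1-s_p)b^p$, with $b^p\in X_0$ and $0<s_p\le1$. Put all $p$ with $s_p\le s_0$ in one class. Divide the others into classes within which the values $s_p$ differ by a factor of at most $1+\kappa$. This requires at most $K=1+\lceil\log(1/s_0)/\log(1+\kappa)\rceil$ classes.

*A class with $s_p>s_0$.* Take a $\theta$-mixture of its points $p_l$, with weights $\omega_l$. Let $\bar s=\sum_l\omega_ls_{p_l}$ and $\omega'_l=\omega_ls_{p_l}/\bar s$, so that $\|\omega'-\omega\|_1\le\kappa$.

The point $\sum_l\omega_l(x^{p_l},t^{p_l})$ is a convex combination of $\sum_l\omega'_l\hat p_l$ and a point of $X_0$. By (4) and the convexity of $X_0$, we have $\sum_l\omega'_l\hat p_l\notin X_0$. So the gap with weights $\omega'$ is less than $D$. By the choice of $\kappa$, the gap with weights $\omega$ is at most $D+\eta n$.

*The class with $s_p\le s_0$.* For each $p$ in this class, let $L_p(x)=\sum_i\ell_{u_i}(x_i)$, where $u_i$ is a grid point whose tangent attains $g(x_i^p)$. By concavity we may take $u_i$ to be an endpoint of a cell containing $x_i^p$.

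The affine function $L_p(x)+t$ is nonnegative on $X_0$ and negative at $(x^p,t^p)$. It is therefore negative at $\hat p$, which means that

$$L_p(p)<F(p)+D. \tag{6}$$

Fix a member $q$ of the class. Concavity of $\Psi$ gives $\Psi(x^p,t^p)\ge-s_0D$ throughout the class. By (4), $\Psi$ is negative at $(1-\theta)(x^q,t^q)+\theta(x^p,t^p)$. Together with $F\le G\le F+\zeta n$, this yields

$$\sum_iJ(x_i^q,x_i^p)\le s_0D+\zeta n.$$

By (5), everywhere on $I^n$,

$$|L_p-L_q|\le2\zeta n+\eta n/2+\Lambda(s_0D+\zeta n)\le\eta n.$$

Thus the single affine function $L_q$ is at least $F$ on $I^n$, and by (6) it is at most $F+D+\eta n$ on the class. Every convex combination of points of the class therefore has gap at most $D+\eta n$. □

The hard instances are small. For fixed $f$, $\theta$ and tolerances, standard disjunctive modeling describes each of them with $O(n)$ variables and constraints. In case (ii) all these variables are continuous.

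### 4.4 The threshold

We first note that $\Gamma>0$ exactly when $f$ is non-convex. If $f$ is convex, Jensen's inequality gives $\Gamma\le0$, and the identity matrix gives equality. Otherwise $f$ lies strictly above one of its chords on some interval $(u,v)$. Taking $a=(u,v)$ and letting $W$ exchange the two entries gives

$$\Gamma\ge\tfrac12\big(J(u,v)+J(v,u)\big)>0. \tag{7}$$

**Proposition 3.** *Let $f$ be continuous, and fix $\tau$, $R$ and $\epsilon>0$.*

*(i) If $\epsilon>\Gamma$, then $T(n,\epsilon)$ is bounded independently of $n$, and this is achieved with calls of size polynomial in $n$.*

*(ii) If $\epsilon<\Gamma$, there is a $c>0$ such that $T(n,\epsilon)\ge2^{cn}$ for all large $n$.*

*(iii) If $f$ is also strictly concave, and differentiable on $(0,1)$, then (ii) holds for $T_P$.*

*Proof of (i).* Choose $\Gamma<\epsilon'<\epsilon$, and take $N$ as in Proposition 1. Let $\eta=(\epsilon'-\Gamma)/2$. By uniform continuity there is a $\Lambda$ with $|f(u)-f(v)|\le\eta+\Lambda|u-v|$ for all $u,v$. Choose $\beta>0$ with $(\Lambda+\|f\|)\beta\le\eta$.

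The *histogram* of a grid point records the fraction of its coordinates equal to each value $j/N$. Cover the simplex of histograms by convex cells of $\ell_1$-diameter at most $\beta$. Their number does not depend on $n$. We claim that the set $V$ of grid points with histogram in a given cell has defect at most $\epsilon'n$.

Consider a $\theta$-mixture $(1-\theta)a+\theta b$, where $a\in V$ and $b$ is the mean of a distribution $\nu$ on $V$. Let $\nu_{ij}$ be the probability that coordinate $i$ equals $j/N$. Let $h$ be the histogram of $a$, and let $h'_j=\frac1n\sum_i\nu_{ij}$. Both lie in the cell, so $\|h-h'\|_1\le\beta$. In particular,

$$|F(a)-\mathbb E_\nu F|\le\beta n\|f\|.$$

Write $a_l=j(l)/N$ and define the $n\times n$ matrix

$$W^0_{il}=\frac{\nu_{i,j(l)}}{n\max\{h_{j(l)},h'_{j(l)}\}}.$$

Row $i$ puts total weight at most $\nu_{ij}$ on the entries of $a$ equal to $j/N$. Hence the row sums are at most one. The column sums are also at most one, and the sum of all entries is $n\sum_j\min\{h_j,h'_j\}\ge(1-\beta)n$.

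Let $r$ and $r'$ be the vectors of row and column deficits. They have the same sum, which is at most $\beta n$. Adding $rr'^{\top}/\sum_ir_i$ to $W^0$, or nothing if $r=0$, gives a doubly stochastic matrix $W$.

The numbers $b_i$ and $(Wa)_i$ are means of two distributions on $[0,1]$ that share mass $1-r_i$. So $|b_i-(Wa)_i|\le r_i$. Applying (2) with $k=n$, we bound the gap of the mixture:

$$F\big((1-\theta)a+\theta b\big)-F(a)+\theta\big(F(a)-\mathbb E_\nu F\big)\le n\Gamma+\sum_i(\eta+\Lambda r_i)+\beta n\|f\|\le\epsilon'n.$$

This proves the claim, and Proposition 1 bounds the number of calls. For their size, represent $V$ by the digraph whose nodes record how often each grid value has been assigned so far. It has $O((n+1)^{N+1})$ nodes.

*Proof of (ii) and (iii).* Choose $k,a,W$ in (2) with value $\gamma>\epsilon$. By continuity we may assume that all entries of $a$ lie in a closed interval $I\subset(0,1)$. Fix $\epsilon<\epsilon'<\gamma$. By Proposition 2, and since $C\ge C_I$, it suffices to show that $C_I(n,\epsilon')$ grows exponentially.

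By Birkhoff's theorem there is a probability vector $(w_\pi)$ on the symmetric group $S_k$ with $(Wa)_j=\sum_\pi w_\pi a_{\pi(j)}$. Let $m=\lfloor n/k\rfloor$, and give $\Omega=S_k^m$ the uniform measure and the Hamming distance $d$.

For $\alpha\in\Omega$, define $p(\alpha)\in I^n$ as follows. Its $b$-th block of $k$ coordinates is $(a_{\alpha_b(1)},\dots,a_{\alpha_b(k)})$, and its remaining $n-mk$ coordinates equal $a_1$. Write $\pi\alpha=(\pi\circ\alpha_1,\dots,\pi\circ\alpha_m)$. In the $\theta$-mixture

$$(1-\theta)\,p(\alpha)+\theta\sum_\pi w_\pi\,p(\pi\alpha), \tag{8}$$

each block is a permutation of $(1-\theta)a+\theta Wa$. Each block therefore contributes exactly $k\gamma$ to the gap.

We show that every large set contains a near copy of (8). For nonempty $A\subseteq\Omega$, let $\mu$ be the mean of $d(\cdot,A)$. The bounded differences inequality (McDiarmid, 1989) gives $\Pr(A)\le e^{-2\mu^2/m}$ and $\Pr(d(\cdot,A)\ge s)\le e^{-2(s-\mu)_+^2/m}$. Multiplying these bounds,

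$$\Pr(A)\,\Pr\big(d(\cdot,A)\ge s\big)\le e^{-s^2/m}\qquad(s\ge0). \tag{9}$$

Choose $\beta>0$ with $\gamma-4\,k!\,\beta\|f\|>\epsilon'$. Given a set $V$, let $A=\{\alpha:p(\alpha)\in V\}$, and suppose that $\Pr(A)>k!\,e^{-\beta^2m}$. By (9), $\Pr(d(\cdot,A)\ge\beta m)<1/k!$.

Each map $\alpha\mapsto\pi\alpha$ preserves the measure. A union bound therefore gives an $\alpha$ such that every $\pi\alpha$, including $\alpha$ itself, is within distance $\beta m$ of $A$. Replace each $\pi\alpha$ in (8) by a nearest element of $A$. The result is a $\theta$-mixture of $V$.

At most $k!\,\beta m$ blocks are affected, and the contribution of each falls by at most $4k\|f\|$. The gap is thus at least $mk(\gamma-4\,k!\,\beta\|f\|)$, which exceeds $\epsilon'n$ for large $n$.

Hence every set of defect at most $\epsilon'n$ has $\Pr(A)\le k!\,e^{-\beta^2m}$. It follows that $C_I(n,\epsilon')\ge e^{\beta^2m}/k!$. □

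### 4.5 Growth below the threshold

We need one elementary estimate. The *variance* of a convex combination is the weighted mean squared Euclidean distance of its points from their mean.

**Lemma 3.** *A $\theta$-mixture of points in a Euclidean ball of radius $\rho$ has variance at most $4\theta(1-\theta)\rho^2$.*

*Proof.* Center the ball at the origin. Write the mixture as $(1-\theta)v_0+\theta b$, where $b$ is the mean of a distribution $\nu$ on the ball. Its variance is

$$\theta(1-\theta)|v_0-b|^2+\theta\operatorname{Var}\nu\le\theta(1-\theta)(\rho+|b|)^2+\theta(\rho^2-|b|^2).$$

Since $\theta<1/2$, the right side increases with $|b|$ on $[0,\rho]$. Setting $|b|=\rho$ gives the bound. □

**Proposition 4.** *Let $f\in C^2[0,1]$ with $f''<0$, and fix $\tau$ and $R$. As $\epsilon\to0$, both $\liminf_nT(n,\epsilon)^{1/n}$ and $\limsup_nT(n,\epsilon)^{1/n}$ equal $(1+o(1))B(\epsilon)$, with $B$ defined in (3). The same holds for $T_P$.*

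*Proof.* By Propositions 1 and 2 it suffices to prove the statement for $C$. Let

$$\sigma^2=\frac{\epsilon}{4\theta(1-\theta)},\qquad\rho=\sigma\sqrt n,$$

and let $v_n$ be the volume of the $n$-dimensional ball $\mathcal B$ of radius $\rho$ centered at the origin. By Stirling's formula $v_n^{1/n}\to\sigma\sqrt{2\pi e}$. In this notation,

$$B(\epsilon)=\frac{1}{\sigma\sqrt{2\pi e}}\int_0^1\sqrt{|f''|/2}.$$

Split $[0,1]$ into $M$ equal intervals $I_j$. Let $k_j$ and $K_j$ be the minimum and maximum of $|f''|/2$ on $I_j$. Consider a convex combination of points in a box $\prod_iI_{j_i}$, with variance $\operatorname{Var}_i$ in coordinate $i$. By Taylor's theorem,

$$\sum_ik_{j_i}\operatorname{Var}_i\ \le\ \text{gap}\ \le\ \sum_iK_{j_i}\operatorname{Var}_i. \tag{10}$$

Fix $\kappa\in(0,1)$.

*Upper bound.* Rescale coordinate $i$ of a box by $\sqrt{K_{j_i}}$, obtaining a box $P$. By (10) and Lemma 3, the part of $P$ in any translate of $\mathcal B$ corresponds to a set of defect at most $\epsilon n$.

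For $n\ge3$, a convex body $P$ can be covered by at most

$$(n\ln n+n\ln\ln n+5n)\,\operatorname{vol}(P+\mathcal B)/v_n$$

translates of $\mathcal B$ (Rogers and Zong, 1997). The squared distance to a box is a sum over coordinates, so

$$\operatorname{vol}(P+\mathcal B)\le\int_{\mathbb R^n}e^{\kappa(\rho^2-\operatorname{dist}(x,P)^2)/\sigma^2}dx=e^{\kappa n}\prod_i\Big(\frac{\sqrt{K_{j_i}}}M+\sigma\sqrt{\pi/\kappa}\Big).$$

Summing over all boxes gives

$$\limsup_nC(n,\epsilon)^{1/n}\le\frac{e^\kappa}{\sigma\sqrt{2\pi e}}\Big(\frac1M\sum_j\sqrt{K_j}+M\sigma\sqrt{\pi/\kappa}\Big).$$

*Lower bound.* Shrink each $I_j$ about its center by the factor $1-\kappa$, and give the shrunken interval the density $\sqrt{k_j}$. Let $\mu$ be the $n$-fold product of the resulting measure.

Let $V$ be a subset of the support of $\mu$ with defect at most $\epsilon n$. We may assume that $V$ is closed, since taking the closure preserves the defect. Within one box, rescale coordinate $i$ by $\sqrt{k_{j_i}}$. Applied to two-point mixtures, (10) shows that this part of $V$ has diameter at most $2\rho$. By the isodiametric inequality, its measure is at most $v_n$.

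Now suppose that two points of $V$ lie in boxes that differ in $m$ coordinates. Their two-point mixture has gap at least $\theta(1-\theta)\,m\,(\kappa/M)^2\min_jk_j$. Hence $m\le\beta n$, where $\beta=O(\epsilon)$ for fixed $M$ and $\kappa$. For small $\epsilon$, the set $V$ therefore meets at most $(2^{H(\beta)}M^\beta)^n$ boxes, where $H$ is the binary entropy. Dividing the total mass of $\mu$ by the resulting bound on $\mu(V)$ gives

$$\liminf_nC(n,\epsilon)^{1/n}\ge\frac{1-\kappa}{2^{H(\beta)}M^\beta\,\sigma\sqrt{2\pi e}}\cdot\frac1M\sum_j\sqrt{k_j}.$$

Divide both bounds by $B(\epsilon)$. Let $\epsilon\to0$, and then let $\kappa\to0$ and $M\to\infty$. Both ratios tend to one. □

### 4.6 Illustrative example

The mixtures used above also arise in an ordinary LP-based solver. Consider

$$\min\ \sqrt{x_1}+\sqrt{x_2}+\sqrt{x_3}\quad\text{subject to}\quad x_1+x_2+x_3=1+\tau,\quad x\in[0,1]^3.$$

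The vertices are the permutations of $(1,\tau,0)$, so the optimal value is $1+\sqrt\tau$.

Replace each square root by any interpolant on $[0,1]$ with at least two pieces, and use the multiple-choice formulation (Vielma et al., 2010). The LP relaxation has value $1+\tau$, attained only by putting all weight on the breakpoints 0 and 1. At each optimal vertex the binary variables take values in $\{0,\tau,1-\tau,1\}$.

The solver may therefore stop at the root, however many pieces are used. For $\tau=10^{-5}$ the relative gap stays at about $3\cdot10^{-3}$. On this instance the problem is ordinary trickle flow, and branching on $x$ removes it. Proposition 3 shows that, below $\Gamma$, every such repair takes exponentially many calls in the worst case.

## 5 Applications

### 5.1 One call against many

Contardo and Ngueveu compare their iterative method with a variant that solves one fine relaxation. We now make the corresponding comparison for attainable accuracy.

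Let $\Gamma_1$ be the defect of $[0,1]$ in dimension one. The cube has defect $n\Gamma_1$, since gaps add over coordinates and diagonal points approach this value. By Propositions 1 and 2, one call suffices when $\epsilon>\Gamma_1$ and does not when $\epsilon<\Gamma_1$.

**Proposition 5.** *If $f$ is continuous and concave, then $\Gamma\le\Gamma_1\le2\Gamma$. For $f(u)=u(1-u)$, we have $\Gamma=\Gamma_1=\theta(1-\theta)$. For $f(u)=\sqrt u$, we have $\Gamma\sim\sqrt\theta/2$ and $\Gamma_1\sim\sqrt\theta$ as $\theta\to0$.*

*Proof.* The columns of $W$ sum to one. So the expression in (2) is the average over $j$ of the one-dimensional gaps

$$f\big((1-\theta)a_j+\theta(Wa)_j\big)-(1-\theta)f(a_j)-\theta\sum_lW_{jl}f(a_l). \tag{11}$$

This gives $\Gamma\le\Gamma_1$.

For the other direction, by continuity it suffices to consider a mixture with weight $1-\theta$ on $u$ and equal weights on $b_1,\dots,b_q$. Take $a=(u,\dots,u,b_1,\dots,b_q)$, with $q$ copies of $u$. Let each row of $W$ average the opposite half of $a$. Half of the terms (11) equal the gap of the given mixture, and the others are nonnegative by concavity. Thus $\Gamma_1\le2\Gamma$.

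For $f(u)=u(1-u)$ the gap equals the variance. Lemma 3 with $\rho=1/2$ gives $\Gamma_1\le\theta(1-\theta)$, and (7) on $[0,1]$ gives $\Gamma\ge\theta(1-\theta)$.

For the square root, $\Gamma_1\ge J(0,1)=\sqrt\theta-\theta$. To bound $\Gamma$, let $\lambda$ be the fraction of indices in (2) with $a_j\le\sqrt\theta$. Each of these contributes at most $\sqrt{\theta(Wa)_j}$, and each other index contributes at most $\theta^{3/4}/2$. Moreover,

$$\sum_j(Wa)_j=\sum_ja_j\le k(1-\lambda+\sqrt\theta).$$

By the Cauchy–Schwarz inequality, the expression in (2) is at most

$$\sqrt{\theta\lambda(1-\lambda+\sqrt\theta)}+\tfrac12\theta^{3/4}\le\tfrac12\sqrt\theta\,(1+\sqrt\theta)+\tfrac12\theta^{3/4}.$$

Together with $\Gamma_1\le2\Gamma$, these bounds give both asymptotic formulas. □

### 5.2 Square-root costs at standard tolerances

The square root is one of the test functions of Contardo and Ngueveu, whose target tolerance is $10^{-4}$. Take binary formulations and $\tau=10^{-5}$, the default in Gurobi. By (7),

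$$\Gamma\ge h:=\tfrac12\big(\sqrt\tau+\sqrt{1-\tau}-1\big)>1.57\cdot10^{-3}.$$

An explicit bound is available for $n=100$ and $\epsilon=10^{-4}$. Apply Proposition 2(i) with $\epsilon'=1.05\cdot10^{-4}$. Two points of $\{0,1\}^{100}$ at Hamming distance $m$ have two $\theta$-mixtures whose gaps sum to $2mh$. In a set of defect at most $100\epsilon'$, this forces $m\le6$.

By Kleitman (1966), a subset of $\{0,1\}^n$ of diameter at most $2r<n$ has at most $\sum_{i\le r}\binom ni$ elements. Here that number is $166{,}751$, so

$$T(100,10^{-4})\ge2^{100}/166{,}751>7\cdot10^{24}.$$

Their tolerance is relative and ours is absolute. The distinction hardly matters for these instances: translating $t$ by $n$ brings their optimal values close to $n$, where the two notions nearly agree.

## 6 Some limitations of our results

First, the lower bounds concern deterministic methods that reach $X$ only through the solver. They do not apply to a method that reads and rewrites the constraints of $X$.

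Second, they are worst-case bounds over legal answers. A particular solver may do better than its tolerance promises, for example by branching on almost-integral variables. Native handling of piecewise linear or SOS2 constraints is covered only when it amounts to a formulation of the kind in Section 3. We do not claim that the numerical failures reported by Contardo and Ngueveu have this cause.

Third, the upper bounds assume that linear constraints, and any integrality conditions inside $X$, are enforced exactly. They count calls and say nothing about running time. The degree of the polynomial in Proposition 3(i) depends on $f$, $\theta$ and $\epsilon$, and we claim no size bound in Proposition 4.

## 7 Concluding remarks

With an exact solver, refinement can deliver any tolerance. With a fixed integrality tolerance, subexponentially many black-box calls cannot pass the threshold (2). For concave costs, iteration then gains at most a factor of two in accuracy over one call, although it may still make the MILPs much smaller.

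The threshold depends on the solver and on the formulations only through $\tau/R$. Finer accuracy therefore requires a smaller integrality tolerance or integer variables of larger range. For $f(u)=u(1-u)$, a range of about $\tau/\epsilon$ is necessary for any method with subexponentially many calls, and it suffices for a single call.

Two questions remain open. One is the exact exponent for a fixed $\epsilon<\Gamma$. The other is the threshold on polytopes when $f$ has both convex and concave parts.
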